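# A Short Proof of the Lightweight Coreset Guarantee for Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Coresets make posterior inference on large data sets affordable by replacing the data with a small weighted sample. Borsos, Bachem and Krause showed that $\mathcal O((D^4T^4+\log\frac1\delta)/\varepsilon^2)$ points drawn by the *lightweight* sampling scheme approximate the cost of every $T$-component Gaussian mixture in $\mathbb R^D$. Their proof imports a pseudo-dimension bound for mixtures and a sharp sampling theorem for classes of bounded pseudo-dimension. We give an elementary proof that needs neither. It writes the mixture cost as an exact average of hard clustering costs, and controls these with the Cauchy–Schwarz inequality and one simple random walk. The argument also proves more: $\mathcal O((T^2+\log\frac1\delta)/\varepsilon^2)$ points suffice in every dimension.

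## 1 Introduction

A coreset is a weighted subset of the data on which every candidate model has nearly its true cost. For Gaussian mixture models (GMMs), Feldman et al. (2011) and Lucic et al. (2018) constructed coresets under bounds on the covariance eigenvalues. Feldman et al. (2019) handled Gaussians of any shape, for data on a grid and a slightly modified cost, through a reduction to projective clustering.

Bayesian inference integrates over all covariance matrices, so it calls for a guarantee on the whole parameter space. Borsos et al. (2017) obtained one, with an additive error term, for the lightweight coresets of Bachem et al. (2018). Theirs is the only proof of this result that we know of. It bounds the influence of a single point and then applies two substantial theorems. One is the sampling theorem of Li et al. (2001), which is proved by chaining. The other is the $\mathcal O(D^4T^4)$ pseudo-dimension bound of Lucic et al. (2018), which draws on the VC theory of neural networks. For networks that compute exponentials, that theory rests on Khovanskii's bounds from real geometry (Karpinski and Macintyre, 1997).

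In this paper, we prove the theorem of Borsos et al. without pseudo-dimension, covering numbers or chaining. Beyond elementary facts, only McDiarmid's inequality and the reflection principle are used without proof. The resulting coreset size is smaller and independent of the dimension.

The tools are classical. The passage from soft to hard costs is the Gumbel trick, in its form with exponential variables (Hazan and Jaakkola, 2012; Balog et al., 2017). Rademacher averages have given dimension-free bounds for $k$-means with bounded or localized centers (Biau et al., 2008; Maurer, 2016; Carmel and Krauthgamer, 2026). They have also been used to analyze importance sampling for classification (Mai et al., 2021; Alishahi and Phillips, 2024). Our contribution is to use the Gumbel trick as a lossless reduction between coreset guarantees, together with a clipping step that handles unbounded means.

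## 2 Background

### 2.1 Variational Inference

Given data $\mathbf X$ and a model with parameters $\theta$, variational inference searches a family of distributions $q_\theta$ for a maximizer of

$$J_{\mathbf X}(q_\theta)=\mathbb E_{q_\theta}[\ln p(\mathbf X|\theta)]-\mathrm{KL}(q_\theta\,\|\,p(\theta)).$$

The data enter only through the log likelihood. An approximation of it that is uniform in $\theta$ therefore carries over to $J_{\mathbf X}$.

### 2.2 Coresets

Let $\mathbf X=\{x_1,\dots,x_N\}\subset\mathbb R^D$, and let $\mathbf C=\{(\gamma_1,y_1),\dots,(\gamma_M,y_M)\}$ be a weighted sample from it. For a function $h$ on $\mathbb R^D$, write

$$h(\mathbf X)=\sum_{n=1}^N h(x_n),\qquad h(\mathbf C)=\sum_{i=1}^M\gamma_i h(y_i).$$

Let $\mu$ be the mean of the data and let $V=\sum_n\|x_n-\mu\|^2$. A lightweight coreset for a family of costs bounds $|h(\mathbf X)-h(\mathbf C)|$, for all of them at once, by $\varepsilon h(\mathbf X)$ plus a term proportional to $\varepsilon V$. We assume $V>0$, as the sampling scheme requires. Otherwise a single point of weight $N$ is exact.

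## 3 Variational Inference with Coresets

### 3.1 Why hard costs?

Call $h$ a *hard cost of level $L$* if

$$h(x)=\min_{1\le t\le T}\|A_tx-b_t\|^2,\qquad A_t\in\mathbb R^{(D+1)\times D},\quad \|A_t\|_F^2\le L,\quad b_t\in\mathbb R^{D+1},$$

where $\|\cdot\|_F$ is the Frobenius norm. The vectors $b_t$ are unrestricted.

Hard costs contain no exponentials or logarithms. They also remain hard costs when multiplied by a positive number, so they can be normalized freely. Every mixture cost turns out to be an average of hard costs, and the coreset inequality survives averaging. Hence they are the only costs we need to analyze.

### 3.2 Coresets for Variational Inference in BGMM

A $T$-component GMM has parameters $\theta=[(w_t,\mu_t,\Lambda_t)]_{t=1}^T$, consisting of mixture weights, means and positive definite precision matrices. Let $\Theta$ be the set of all such $\theta$. Put

$$W(\theta)=\sum_{t=1}^T\frac{w_t}{\sqrt{|2\pi\Lambda_t^{-1}|}},\qquad p_t=\frac{w_t}{W(\theta)\sqrt{|2\pi\Lambda_t^{-1}|}},\qquad Q_t(x)=\tfrac12(x-\mu_t)^\top\Lambda_t(x-\mu_t).$$

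Then $\sum_tp_t=1$ and $\ln p(x|\theta)=\ln W(\theta)-\phi(x|\theta)$, where

$$\phi(x|\theta)=-\ln\sum_{t=1}^Tp_te^{-Q_t(x)}.$$

We analyze the same sampling scheme as Borsos et al. (2017).

> **Algorithm 1** Lightweight coreset (Bachem et al., 2018)
>
> **Input:** data $\mathbf X$, size $M$
>
> 1. Set $q(x)=\frac1{2N}+\frac{\|x-\mu\|^2}{2V}$ for $x\in\mathbf X$.
> 2. Draw $y_1,\dots,y_M$ independently from $q$.
> 3. Return these points with weights $\gamma_i=1/(Mq(y_i))$.

**Theorem 3.1.** *Let $\varepsilon>0$ and $\delta\in(0,1)$. Run Algorithm 1 with*

$$M\ge\frac{\big(56\,T+\sqrt{8\ln(2/\delta)}\big)^2}{\varepsilon^2}.$$

*With probability at least $1-\delta$, its output $\mathbf C$ satisfies, for all $\theta\in\Theta$,*

$$|\phi(\mathbf X|\theta)-\phi(\mathbf C|\theta)|\le\varepsilon\,\phi(\mathbf X|\theta)+\varepsilon\max_{t}\mathrm{Tr}(\Lambda_t)\sum_{n=1}^N\|x_n-\mu\|^2 .$$

This implies Theorem 3.1 of Borsos et al. (2017). Their error term has $\sum_t\mathrm{Tr}(\Lambda_t)$ in place of the maximum, and the size required above is at most an absolute constant times their $(D^4T^4+\ln\frac1\delta)/\varepsilon^2$.

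Let $J_{\mathbf C}$ be the variational objective with the weighted log likelihood $\sum_i\gamma_i\ln p(y_i|\theta)$. Integrating over $\theta$ gives the following.

**Corollary 3.1.1.** *For $M$ as in Theorem 3.1, with probability at least $1-\delta$,*

$$|J_{\mathbf X}(q_\theta)-J_{\mathbf C}(q_\theta)|\le\varepsilon\Big(\mathbb E[\phi(\mathbf X|\theta)]+V\,\mathbb E[\max_t\mathrm{Tr}(\Lambda_t)]+N\,\big|\mathbb E[\ln W(\theta)]\big|\Big)$$

*for every $q_\theta$ under which these expectations and the KL term are finite.*

### 3.3 DPGMM

For the Dirichlet process Gaussian mixture model (DPGMM), the variational family of Blei and Jordan (2006) is truncated at a level $T$, so later components have weight zero. As Borsos et al. observe, a guarantee for $T$-component mixtures then applies directly. The coreset size thus depends only on the truncation level, $\varepsilon$ and $\delta$.

## 4 Discussion

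Each of the two theorems imported by the earlier proof is replaced by a short computation. Lemma 5.1 removes the exponentials, which are what makes the pseudo-dimension hard to bound. Lemma 5.3 bounds the uniform deviation directly, so no dimension count is needed.

We have not optimized the constants, and we do not claim that the dependence $T^2$ is optimal. The result concerns the lightweight guarantee and makes no claim about purely multiplicative coresets.

## 5 Supplementary materials

### 5.1 Proof of Theorem 3.1

Let $\rho=\sqrt{V/N}$. Apply $x\mapsto(x-\mu)/\rho$ to the data and the component means, and multiply each $\Lambda_t$ by $\rho^2$. This leaves $q$, $\phi$ and $V\,\mathrm{Tr}(\Lambda_t)$ unchanged, so we may assume $\mu=0$ and $V=N$. Then

$$s(x):=1+\|x\|^2=\frac1N\sum_{n=1}^N\|x-x_n\|^2,\qquad q(x)=\frac{s(x)}{2N}.\tag{1}$$

We begin with the reduction to hard costs.

**Lemma 5.1.** *For each $\theta\in\Theta$ there is a random hard cost $h$ of level $\max_t\mathrm{Tr}(\Lambda_t)$ such that $\phi(x|\theta)=\mathbb E[h(x)]$ for all $x$.*

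*Proof.* Discard the components with $p_t=0$. This is harmless, since terms of a minimum may be repeated. Let $\xi_t$ be independent exponential variables with rates $p_t$. Their minimum $\xi$ is exponential with rate 1. For $z\ge0$,

$$\Pr\Big[\min_t\xi_te^{Q_t(x)}>z\Big]=\prod_t\exp\big(-zp_te^{-Q_t(x)}\big)=\exp\big(-ze^{-\phi(x|\theta)}\big).$$

So $\min_t\xi_te^{Q_t(x)}$ has the same law as $e^{\phi(x|\theta)}\xi$. Taking expected logarithms and subtracting the finite number $\mathbb E[\ln\xi]$ gives

$$\phi(x|\theta)=\mathbb E\Big[\min_t\big(Q_t(x)+\ln(\xi_t/\xi)\big)\Big].$$

As $\xi_t\ge\xi$, the $t$-th term is the squared norm of the vector $\big((\Lambda_t/2)^{1/2}(x-\mu_t),\ \sqrt{\ln(\xi_t/\xi)}\big)\in\mathbb R^{D+1}$. This vector is affine in $x$, and its linear part has squared Frobenius norm $\mathrm{Tr}(\Lambda_t)/2$. □

Next we normalize the hard costs, by the triangle inequality argument that Bachem et al. (2018) use for $k$-means. Let $\mathcal G$ be the class of functions

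$$g(x)=\min\Big\{1,\frac{\|Ax-b\|^2}{s(x)}\Big\},\qquad A\in\mathbb R^{(D+1)\times D},\quad\|A\|_F\le1,\quad b\in\mathbb R^{D+1},$$

and let $\mathcal F$ consist of the pointwise minima of $T$ members of $\mathcal G$.

**Lemma 5.2.** *Let $h$ be a hard cost of level $L$, and let $K=2h(\mathbf X)/N+2L$. Then $h=Ksf$ for some $f\in\mathcal F$.*

*Proof.* The function $\sqrt h$ is a minimum of $\sqrt L$-Lipschitz functions, so $h(x)\le2h(x_n)+2L\|x-x_n\|^2$ for every $n$. Averaging over $n$ and using (1) and $s\ge1$ gives $h\le Ks$. If $K=0$, any $f$ will do. Otherwise $f=h/(Ks)$ equals $\min\{1,h/(Ks)\}$, which is the member of $\mathcal F$ with parameters $A_t/\sqrt K$ and $b_t/\sqrt K$. □

For fixed points $y_1,\dots,y_M$ and independent uniform signs $\sigma_i$, the *Rademacher average* of a bounded class $\mathcal H$ is

$$R(\mathcal H)=\mathbb E_\sigma\sup_{f\in\mathcal H}\sum_{i=1}^M\sigma_if(y_i).$$

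It obeys two standard rules:

$$R(\mathcal H\pm\mathcal H')=R(\mathcal H)+R(\mathcal H'),\qquad R(\psi\circ\mathcal H)\le\kappa R(\mathcal H)\ \text{ for $\kappa$-Lipschitz }\psi:\mathbb R\to\mathbb R.\tag{2}$$

The first follows from the definition and the symmetry of the signs. The second is the contraction principle (Ledoux and Talagrand, 1991), whose short proof is recalled in Section 5.3.

**Lemma 5.3.** *For all $y_1,\dots,y_M\in\mathbb R^D$, we have $R(\mathcal F)\le7T\sqrt M$.*

*Proof.* By (2) and the identity $\min\{f,f'\}=\frac12(f+f')-\frac12|f-f'|$, the average $R$ is subadditive under pointwise minima (as in Mohri et al., 2018, Chapter 9). It therefore suffices to prove $R(\mathcal G)\le7\sqrt M$.

Take $g\in\mathcal G$. After multiplying $A$ and $b$ on the left by an orthogonal matrix, we may assume $b=(\beta,0,\dots,0)^\top$ with $\beta\ge0$. Let $v^\top$ be the first row of $A$, and let $B$ hold the other rows. Put

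$$u(x)=\frac{x}{\sqrt{s(x)}},\qquad r_\beta(x)=\min\Big\{2,\frac{\beta}{\sqrt{s(x)}}\Big\},\qquad\psi(z)=\min\{1,z^2\}.$$

The norms $\|u\|$, $\|v\|$ and $\|B\|_F$ are at most 1, and

$$g=\min\Big\{1,\ \|Bu\|^2+\psi\big(\langle v,u\rangle-r_\beta\big)\Big\}.\tag{3}$$

Indeed, with $\beta/\sqrt s$ in place of $r_\beta$, this follows from $\|Ax-b\|^2/s=\|Bu\|^2+(\langle v,u\rangle-\beta/\sqrt s)^2$. Clipping at 2 changes nothing, because where $\beta/\sqrt s\ge2$ the value of $\psi$ is 1 both before and after. We now bound the three classes that appear in (3).

*The functions $\langle v,u\rangle$ and $\|Bu\|^2=\langle B^\top B,uu^\top\rangle$.* In each class, the value at $y_i$ is the inner product of a parameter with a fixed vector $z_i$, both of Euclidean (or Frobenius) norm at most 1. By Cauchy–Schwarz, each class has Rademacher average at most

$$\mathbb E\Big\|\sum_i\sigma_iz_i\Big\|\le\Big(\sum_i\|z_i\|^2\Big)^{1/2}\le\sqrt M.$$

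*The functions $r_\beta$.* Number the points so that $\|y_1\|\le\dots\le\|y_M\|$, and let $S_k=\sigma_1+\dots+\sigma_k$ for $0\le k\le M$. For every $\beta$, the sequence $(r_\beta(y_i))_i$ is nonincreasing with values in $[0,2]$. It is thus a convex combination of the $M+1$ vectors $(2,\dots,2,0,\dots,0)$, which gives $\sum_i\sigma_ir_\beta(y_i)\le2\max_kS_k$. By the reflection principle, $\Pr[\max_kS_k\ge j]\le\Pr[|S_M|\ge j]$ for integers $j\ge1$. Summing over $j$ shows that this class has Rademacher average at most $2\,\mathbb E|S_M|\le2\sqrt M$.

Since $\min\{1,\cdot\}$ is 1-Lipschitz and $\psi$ is 2-Lipschitz, (2) and (3) yield

$$R(\mathcal G)\le\sqrt M+2\big(\sqrt M+2\sqrt M\big)=7\sqrt M.\qquad\square$$

The last ingredient is the textbook deviation bound (Mohri et al., 2018, Chapter 3). Its proof is also recalled in Section 5.3.

**Lemma 5.4.** *Let $y_1,\dots,y_M$ be independent draws from a distribution $q$ on a finite set. Let $\mathcal H$ be a class of $[0,1]$-valued functions with $R(\mathcal H)\le R_0$ for every sample. With probability at least $1-\delta$,*

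$$\sup_{f\in\mathcal H}\Big|\mathbb E_q[f]-\frac1M\sum_{i=1}^Mf(y_i)\Big|\le\frac{2R_0}M+\sqrt{\frac{\ln(2/\delta)}{2M}}.$$

*Proof of Theorem 3.1.* Apply Lemma 5.4 to $\mathcal F$ with $R_0=7T\sqrt M$. By the choice of $M$, the resulting bound is at most $\varepsilon/4$. Fix a sample for which it holds.

Let $h$ be any hard cost of any level $L$, and write $h=Ksf$ as in Lemma 5.2. By (1), $h=2NKqf$ on $\mathbf X$. Hence

$$|h(\mathbf X)-h(\mathbf C)|=2NK\,\Big|\mathbb E_q[f]-\frac1M\sum_{i=1}^Mf(y_i)\Big|\le\frac{\varepsilon NK}2=\varepsilon h(\mathbf X)+\varepsilon LN.\tag{4}$$

Now take any $\theta\in\Theta$, and let $h$ be the random hard cost of Lemma 5.1. Averaging (4) over $h$, with the sample still fixed, gives

$$|\phi(\mathbf X|\theta)-\phi(\mathbf C|\theta)|\le\mathbb E\,|h(\mathbf X)-h(\mathbf C)|\le\varepsilon\,\phi(\mathbf X|\theta)+\varepsilon N\max_t\mathrm{Tr}(\Lambda_t).$$

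Since $N=V$, this is the claim. □

### 5.2 Proof of Corollary 3.1.1

*Proof.* Fix a sample for which (4) holds, and let $\Gamma=\sum_i\gamma_i$. The KL terms cancel, so

$$J_{\mathbf X}(q_\theta)-J_{\mathbf C}(q_\theta)=(N-\Gamma)\,\mathbb E[\ln W(\theta)]-\mathbb E[\phi(\mathbf X|\theta)-\phi(\mathbf C|\theta)].$$

The first term does not appear in Borsos et al. (2017), but is needed because the weights need not sum to $N$. The constant function 1 is a hard cost of level 0, so (4) gives $|N-\Gamma|\le\varepsilon N$. The second term is bounded by integrating the inequality of Theorem 3.1. □

### 5.3 Standard tools

We include the two textbook arguments so that the whole proof can be checked here.

*Proof of the contraction rule in (2).* We replace $\psi(f(y_i))$ by $\kappa f(y_i)$, one index $i$ at a time. Fix the other signs, and let $U(f)$ be the sum of the other terms. The average of the supremum over $\sigma_i$ is

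$$\tfrac12\sup_{f,f'}\big[U(f)+U(f')+\psi(f(y_i))-\psi(f'(y_i))\big]\le\tfrac12\sup_{f,f'}\big[U(f)+U(f')+\kappa|f(y_i)-f'(y_i)|\big].$$

The absolute value can be dropped, by symmetry between $f$ and $f'$. The right side then equals $\mathbb E_{\sigma_i}\sup_f[U(f)+\sigma_i\kappa f(y_i)]$. □

*Proof of Lemma 5.4.* Let $Z=\sup_f\big(\mathbb E_q[f]-\frac1M\sum_if(y_i)\big)$, and let $y_1',\dots,y_M'$ be an independent copy of the sample. By Jensen's inequality, and because swapping any $y_i$ with $y_i'$ preserves the joint law,

$$M\,\mathbb E[Z]\le\mathbb E\sup_f\sum_i\big(f(y_i')-f(y_i)\big)=\mathbb E\sup_f\sum_i\sigma_i\big(f(y_i')-f(y_i)\big)\le2R_0.$$

McDiarmid's inequality (1989) applies to a function of $M$ independent variables that moves by at most $c$ when one variable changes. It states that the function exceeds its mean by $a>0$ with probability at most $\exp(-2a^2/(Mc^2))$. For $Z$ we may take $c=1/M$, so $Z$ exceeds the stated bound with probability at most $\delta/2$. The same argument applies to the opposite deviation, and a union bound finishes the proof. □
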